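# How Many Part Labels Does a Gibbs Random Field of Second Order Need to Model a Shape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels a translation invariant second order Gibbs Random Field of range $\rho$ needs so that its ground states are scenes of exact copies of a given connected shape in a $d\times d$ square. In the worst case this number has order $d^2$ for $\rho=1$, but is $O(d/\rho)$ for $2\le\rho\le d$. In the latter range almost every shape needs $\Omega\bigl(d/(\rho\sqrt{\log\rho})\bigr)$ labels, and this many suffice for every shape once $d$ is large enough in terms of $\rho$. If the pair potentials are restricted to fifteen values, the worst case order is exactly $d/\rho$ for all $2\le\rho\le d$.

## 1 Introduction

### Motivation and goals

Flach and Schlesinger [1] proposed to model shapes by Gibbs Random Fields (GRFs) with pairwise, translation invariant potentials. A pixel carries the background label or the label of a shape part. Edges of different lengths then control the form of the parts and their relative positions. Their experiments show that such a model can generate scenes with many instances of a composite shape.

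The models in [1] use one label per part, and several shape classes are combined by joining their label sets. A part whose form is to be controlled should not be much larger than the interaction range $\rho$. A shape of diameter $d$ may therefore have about $(d/\rho)^2$ parts, and this scheme uses as many labels.

Our goal is to determine how far the scheme can be improved. The difficulty is that the model has no coordinate system and the background has only one label. All information about the shape has to be carried by its own pixels and checked two pixels at a time.

### Related work

We know of no earlier bounds for the model of [1]. Related questions have been studied in two areas.

*Equilibrium design* asks for interactions with a prescribed ground state. Tindemans and Mulder [2] study the range needed for periodic patterns in a lattice model with many particle types. Cohn and Kumar [3] relate ground states to extremal pair statistics. Hagan and Grason [4] ask how the number of particle types must grow with the size of a finite target. Small sets of types are found by search in [5], and [6] shows by cutting and repeating segments that rods and L-shapes need linearly many types under contact interactions. Murugan et al. [7] share types between several targets. These works give no trade-off between types and range for arbitrary finite shapes.

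*Tile assembly* studies growth processes with contact interactions. Soloveichik and Winfree [8] obtain optimal tile sets for arbitrary shapes after magnification. Aggarwal et al. [9] gain a square root for the assembly of squares by storing information in a matrix of pair interactions. Chalk et al. [10] trade tile types for large interaction strengths. We use the idea of [9] that a *pair* of labels can serve as an address. Our shapes are not magnified, and they must minimise the energy among all labellings.

The logarithmic gain below has precedents in Lupanov's bound for threshold circuits [11] and in coin weighing [12]. Our main lower bound adapts Shtarkov's sum of maximised likelihoods [13].

### Contributions

We show that the number of labels can be reduced to the square root of the number of parts. If a connected shape, or a whole family of them, is covered by $N$ squares of side $\rho\ge2$, then $O(\sqrt N)$ labels suffice at range $\rho$. At range one no such saving is possible in general.

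We also determine the limit of this reduction. In the worst case the square root is optimal for pair potentials with at most fifteen values. Unrestricted real potentials can save at most a further factor of order $\sqrt{\log\rho}$, and they do save it when $N$ is large enough in terms of $\rho$. The lower bounds hold at every temperature, for approximate reproduction of the shape, and for every choice of the interaction structure.

Section 2 defines the model and states the results. Section 3 proves the lower bounds and Section 4 gives the constructions. Two lemmas are proved in the appendices.

## 2 The shape model

### Probability distribution

We write $|t|$ for the maximum norm on $\mathbb Z^2$. Two pixels are *adjacent* if their distance is one. A *shape* is a finite connected set of at least two pixels. Logarithms are binary. The letters $c,C$ and the constants in asymptotic notation are positive and absolute.

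Let $K$ be a set of $q$ labels which includes the background label $0$. A *labelling* is a map $y\colon\mathbb Z^2\to K$ with finite support $\{t: y_t\ne0\}$. Let $A$ be a finite set of non-zero vectors with $A\cap-A=\emptyset$. Its *range* is $\max_{a\in A}|a|$. Let $n_0(k;y)$ count the pixels with label $k$, and let $n_a(k,k';y)$ count the pixels $t$ with $y_t=k$ and $y_{t+a}=k'$. A *model* is an energy

$$
E(y)=\sum_{k\ne0}u_0(k)\,n_0(k;y)+\sum_{a\in A}\ \sum_{k,k'\ne0}u_a(k,k')\,n_a(k,k';y) \tag{1}
$$

with real potentials. We call it *15-valued* if the pair potentials $u_a(k,k')$ take at most 15 distinct values.

*Remark 1.* Terms that involve the background can be brought into the form (1), because

$$
n_a(k,0;y)=n_0(k;y)-\sum_{k'\neq0}n_a(k,k';y). \tag{2}
$$

On labellings supported in a finite domain, $p(y)\propto\exp(-E(y))$ is a prior of the kind defined in [1], with the sign of the potentials reversed. Conversely, each prior in [1] has this form on the labellings whose support is farther than the range from the domain boundary.

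### The representation task

A model *expresses* a finite family $\mathcal S$ of shapes if

1. $E(y)\ge0$ for all labellings $y$;
2. every member of $\mathcal S$ is the support of a labelling of energy zero;
3. whenever $E(y)=0$, every connected component of the support of $y$ is a translate of a member of $\mathcal S$.

Copies that are farther apart than the range do not interact, so scenes with any number of such copies have energy zero. On a finite domain, the distribution proportional to $\exp(-\beta E)$ tends to the uniform distribution on the labellings of energy zero as $\beta\to\infty$.

Let $q(d,\rho)$ be the least $q$ such that every shape in a $d\times d$ square is expressed by some model with at most $q$ labels and range at most $\rho$.

**Theorem 1.** *Let $d\ge2$.*

*(a) $q(d,1)=\Theta(d^2)$.*

*(b) If $2\le\rho\le d$, then*
$$
c\,\frac{d}{\rho\sqrt{\log\rho}}\le q(d,\rho)\le C\,\frac d\rho .
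$$
*If only 15-valued models are admitted, the order is $\Theta(d/\rho)$.*

*(c) If $\rho\ge2$ and $d\ge2^{C\rho^2\log\rho}$, then $q(d,\rho)=\Theta\bigl(d/(\rho\sqrt{\log\rho})\bigr)$.*

*(d) If $\rho\ge d$, then $q(d,\rho)=3$.*

Parts (b) and (c) follow from two more general statements. For a family $\mathcal S$, let $N$ be the sum over its members of the least number of $\rho\times\rho$ squares that cover the member.

**Theorem 2.** *Let $\rho\ge2$. Every non-empty finite family of shapes is expressed, with range at most $\rho$,*

*(a) by a 15-valued model with at most $C\sqrt N$ labels;*

*(b) by a model with at most $C\sqrt{N/\log\rho}+2^{C\rho^2\log\rho}$ labels.*

For a rectangle $Q$, let $p_E$ be the distribution proportional to $\exp(-E)$ on the labellings whose support is a shape in $Q$.

**Theorem 3.** *Let $Q$ be a rectangle with $n$ pixels and both sides at least two. Let $m,q\ge2$ satisfy $mq^2\log m\le cn$. Consider all models with at most $q$ labels and $|A\cap(Q-Q)|\le m$. All but a fraction $2^{-n/15}$ of the shapes $S\subset Q$ satisfy*

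$$
\sup_E\ p_E\bigl(\,|S\,\triangle\operatorname{supp}y|\le n/200\,\bigr)\le2^{-n/20}, \tag{3}
$$

*and no shape satisfying (3) is expressed by one of these models. If only 15-valued models are considered, the condition $mq^2\le cn$ suffices.*

To obtain Theorem 1(b) and (c), take $N\le\lceil d/\rho\rceil^2$ in Theorem 2, and $n=d^2$, $m=2\rho(\rho+1)$ in Theorem 3.

*Remark 2.* Theorem 3 allows the $m$ vectors to have any length and to depend on the shape. Theorem 2(b) matches it with all vectors of length up to about $\sqrt m$. So, for almost all shapes in a square that is large in terms of $m$, choosing the interaction structure saves at most a constant factor in the number of labels.

*Remark 3.* Size can also be measured in pixels. Cut the plane into squares of side $\rho$, and let $S$ be a shape with $n\ge\rho$ pixels. The $3\times3$ block around each square that meets $S$ contains at least $\rho$ pixels of $S$, so $N\le9n/\rho$. Hence $O(\sqrt n)$ labels suffice already at range two. For $\rho\ge2$ and $n$ large in terms of $\rho$, the worst case order is $\sqrt{n/(\rho\log\rho)}$. The lower bound is Theorem 3 for a rectangle of height two, where $m=3\rho+1$.

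### Rules and demands

We specify models by two kinds of constraints. Both use offsets with $0<|a|\le\rho$.

A *rule* forbids a triple $(a,k,k')$ with $k\neq0$. It is violated at $t$ if $y_t=k$ and $y_{t+a}=k'$.

A *demand* of a label $k\ne0$ is a list of pairs $(a,k')$ with $k'\ne0$. If $y_t=k$, then a pixel $t+a$ *serves* this demand at $t$ if $(a,y_{t+a})$ is in the list. We require that different demands of one label have disjoint lists. We also require that any two pixels serving the same demand at the same $t$ form a forbidden pair.

A *defect* is a pixel at which a rule is violated or a demand is not served.

**Lemma 1.** *For such constraints there is a 15-valued model $G$ of range at most $\rho$ such that $G(y)$ is at least the number of defects of $y$, and $G(y)=0$ if $y$ has no defects.*

*Proof.* Let $F(y)$ count the violations of rules, and put

$$
G(y)=MF(y)+\sum_t\ \sum_{\text{demands of }y_t}\bigl(1-\text{number of serving pixels}\bigr).
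$$

By (2), this has the form (1). A summand is negative only if a rule is violated within distance $\rho$ of $t$. The negative summands therefore add up to at least $-M_0F(y)$, where $M_0$ does not depend on $y$. Taking $M=M_0+1$ gives the lower bound. Without defects every demand is served exactly once, so $G(y)=0$.

From each of its two orientations, a pair potential receives $M$ for a forbidden pair, $-M$ for a forbidden background pixel, and $-1$ for a served demand, as far as these apply. It thus equals $iM-j$ with integers $|i|\le2$ and $0\le j\le2$. ∎

We need two simple constructions.

*Private labels.* Give each pixel of $S$ its own label, and let each label prescribe the labels of the eight adjacent pixels. By Lemma 1, this expresses $S$ with range one and $|S|+1$ labels.

*Joining models.* Take models with disjoint sets of foreground labels. Add their energies, and add the number of adjacent foreground pairs whose labels belong to different models. The sum expresses the union of the families.

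## 3 Lower bounds

### Counting pair statistics

*Proof of Theorem 3.* Let $\mathcal Y$ be the set of labellings with labels in $\{0,\dots,q-1\}$ whose support is a shape in $Q$. Vectors outside $Q-Q$ do not affect their energy, so we may assume $A\subset Q-Q$. As $|Q-Q|\le4n$, there are at most $(4en/m)^m$ choices for $A$.

For fixed $A$, divide $\mathcal Y$ into classes with equal statistics $n_0$ and $n_a$, $a\in A$. Each of these at most $m+1$ arrays has at most $q^2$ non-negative integer entries, with sum at most $n$. It therefore takes at most

$$
\binom{n+q^2}{q^2}\le\bigl(e(1+x)\bigr)^{q^2},\qquad x=n/q^2,
$$

values. Let $T$ be the number of pairs consisting of a set $A$ and one of its classes. Then

$$
\frac{\log T}{n}\le\frac mn\log\frac{4en}{m}+(m+1)\frac{\log(e(1+x))}{x}.
$$

Since $m/n\le c$, the first term tends to zero with $c$. The second is decreasing in $x$, and $x\ge(m\log m)/c$. So it is at most $2c\,(2+\log(2e/c))$. For small $c$ we obtain $T\le2^{n/250}$.

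The energy is constant on each class, so $p_E(y)$ is at most the reciprocal of the size of the class of $y$. It follows that

$$
\sum_{y\in\mathcal Y}\sup_E p_E(y)\le T. \tag{4}
$$

The binary entropy of $1/200$ is less than $0.046$. Hence a given support is within $n/200$ pixels of at most $2^{0.046n}$ subsets of $Q$. By (4), the left sides of (3) add up, over all $S$, to at most $2^{n/20}$. Thus at most $2^{n/10}$ shapes violate (3).

There are at least $2^{n/6}$ shapes in $Q$. Indeed, we may take the first column and all odd rows and add any subset of the remaining pixels, of which there are at least $n/6$. This proves the bound on the exceptional fraction.

Suppose that $E$ expresses $S$. As $\beta\to\infty$, the support under $p_{\beta E}$ becomes uniformly distributed over the at most $n$ translates of $S$ in $Q$. The left side of (3) is then at least $1/n$. This exceeds $2^{-n/20}$, because $n\ge8/c\geq200$.

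For 15-valued models, fix $A$ together with a partition of the pair potentials into at most 15 groups of equal value. There are at most $15^{mq^2}$ partitions. The energy depends only on $n_0$ and on the 15 sums of pair counts over the groups, each of which is at most $mn\le n^2$. Define the classes by these data. Then (4) holds with

$$
\log T\le m\log\frac{4en}m+4mq^2+q^2\log\bigl(e(1+n/q^2)\bigr)+15\log(n^2+1).
$$

This is at most $n/250$ if $mq^2\le cn$ and $c$ is small. The rest of the proof is unchanged. ∎

### Interactions of range one

*Proof of Theorem 1(a).* Private labels give the upper bound. For the lower bound we use an exchange argument, as is done for rods in [6]. We may assume $d\ge12$. Put $i_0=\lfloor d/2\rfloor$.

Let $S$ be the following comb. Its bottom row is $\{0,\dots,d-1\}\times\{0\}$. For $0\le j<\lfloor d/3\rfloor$ it has a tooth, which consists of the column $\{3j\}\times\{1,\dots,d-1\}$ and the extra pixel $(3j+1,\,i_0+2+j)$.

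For $s=(3j,i)$ with $1\le i\le i_0$, the *tip* of $s$ is the part of its tooth strictly above $s$. It touches the rest of $S$ only at $s$. Its height determines $i$, and the relative position of the extra pixel then determines $j$. So no two tips are translates of each other.

Let a model of range one express $S$, and let $y$ have support $S$ and energy zero. Suppose that two such pixels $s\ne s'$ carry the same label. Form $y'$ from $y$ by replacing the tip of $s$ with the labelled tip of $s'$, shifted by $s-s'$. Form $y''$ from $y$ by the opposite replacement. In both cases the new tip touches the rest only at its base pixel. Hence

$$
E(y')+E(y'')=2E(y)=0,
$$

and so $E(y')=0$. But the support of $y'$ is connected, has the same bottom row as $S$, and differs from $S$. This is a contradiction. Thus $y$ uses at least $\lfloor d/2\rfloor\lfloor d/3\rfloor$ labels. ∎

## 4 Constructions

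### Modelling shapes with three labels

*Proof of Theorem 1(d).* Translate $S$ so that it contains the origin. Let label $1$ at $t$ prescribe label $2$ at $t+s$ for all $s\in S\setminus\{0\}$. Forbid two labels $1$ within distance $d$. Let label $2$ at $t$ demand a label $1$ at one of the pixels $t-s$, $s\in S\setminus\{0\}$.

The labelled shape has no defects. A labelling without defects is a union of translates of $S$ whose shifts are more than $d$ apart, so the translates do not touch. Lemma 1 applies.

With two labels, the energy (1) is invariant under $t\mapsto-t$. Hence the shape $\{(0,0),(1,0),(0,1)\}$ cannot be expressed at any range. ∎

### Modelling shapes with pairs of labels as addresses

We prove Theorem 2(a). The plan is to run a tree through each shape and to identify each edge of the tree by the labels at its two ends.

Put $h=\lfloor(\rho+2)/4\rfloor$ and $r=2h-1$. Then $h\ge\rho/5$ and $2r\le\rho$. Cut the plane into squares of side $h$. For each shape, choose one of its pixels in every square that it meets, and call these pixels *hubs*. If the shape meets only one square, choose two hubs in it. Assign every other pixel to a hub in its square. There are $O(N)$ hubs in total.

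Two adjacent pixels have their hubs within distance $r$. The hubs of each shape therefore have a spanning tree with edges of length at most $r$. Its degrees are at most 24. For each hub $v$ we fix a tree neighbour $\pi(v)$.

**Lemma 2.** *The hubs $v$ can be given colours $\gamma_v$ from a set of size $O(1)$ and indices $x_v$ from a set of size $O(\sqrt N)$ such that:*

- *(P1) distinct hubs of one shape within distance $2\rho$ have different colours;*
- *(P2) an oriented tree edge is determined, among the edges of all trees, by the colours and indices of its ends;*
- *(P3) if $v'$ is at tree distance two from $v$, then $x_{v'}$ is determined by $x_v$ and $\gamma_{v'}$.*

The proof is in Appendix A. We now label each shape and call the result $\lambda$ its *template*.

- The label of a hub $v$ consists of $\gamma_v$, $x_v$ and three sets of colours. The set $L^0$ holds the colours of the other hubs within distance $r$. The sets $L^1$ and $L^2$ hold the colours of the hubs at tree distance one and two.
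- The label of any other pixel, with hub $v$, consists of $\gamma_v$, $\gamma_{\pi(v)}$ and $x_{\pi(v)}$.
- In addition, every label records which of the eight adjacent pixels belong to the shape.

Each label contains one index and a bounded amount of other data, so there are $O(\sqrt N)$ labels.

We forbid every pair of foreground labels at an offset $0<|a|\le\rho$ that does not occur at this offset in some template. By (P1), this forbids two hubs of equal colour within distance $\rho$. We also forbid the background at each adjacent pixel that a label records as belonging to the shape.

A hub label demands, for each colour in $L^0$, a hub of that colour within distance $r$. Any other label demands a hub of its colour $\gamma_v$ within distance $r$. Since $2r\le\rho$, Lemma 1 applies.

The templates have no defects. Let $y$ be any labelling without defects. Each pair of its foreground pixels within distance $\rho$ has a *twin*, that is, a pair in some template with the same labels and offset. We say that a set of hubs is *placed* with shift $s$ if $y_{v+s}=\lambda(v)$ for all its members $v$.

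**Step 1: each hub of $y$ lies on placed edges.** Let $t$ carry a hub label and let $\gamma$ be in its set $L^1\subset L^0$. There is a hub $t'$ of colour $\gamma$ within distance $r$ of $t$. Let $(v,w)$ be a twin of $(t,t')$. The hub $v$ has a tree neighbour of colour $\gamma$, and by (P1) this neighbour is $w$. So the tree edge $(v,w)$ is placed on $(t,t')$.

**Step 2: a placed edge extends to its whole tree.** Let $(v,w)$ be placed with shift $s$, and let $w'\ne v$ be a tree neighbour of $w$. By Step 1, some tree edge $(z,z')$ with $\lambda(z)=\lambda(w)$ and $\gamma_{z'}=\gamma_{w'}$ is placed on a pair $(w+s,t')$.

The pixels $v+s$ and $t'$ have different colours and are within distance $2r$. Let $(e,e')$ be their twin. The set $L^2$ of $e$ equals that of $v$, so it contains $\gamma_{w'}=\gamma_{e'}$. By (P1), $e'$ is at tree distance two from $e$. As $x_e=x_v$, property (P3) gives $x_{w'}=x_{e'}=x_{z'}$. Now (P2) gives $(z,z')=(w,w')$. Thus $(w,w')$ is placed with shift $s$, and by induction so is the whole tree.

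**Step 3: distinct placed trees are more than $r$ apart.** Suppose first that two placed trees share a pixel $t$. Pick a colour in the set $L^1$ of $y_t$. Each tree has a neighbour of $t$ with this colour. These neighbours are the same pixel, since they are within distance $2r$. By (P2), the two trees and their shifts coincide.

Now let $t$ and $t'$ be pixels of two placed trees with $0<|t-t'|\le r$. Their twin shows that the colour of $t'$ is in the set $L^0$ of $y_t$. So the first tree has a hub of this colour within distance $r$ of $t$. That hub must be $t'$, and again the trees coincide.

**Step 4: the other pixels are in correct positions.** Let $t$ carry a label that is not a hub label, with data $\gamma,\gamma',x$. Its demand is served by a pixel $v+s$ of a placed tree. Let $(b,z)$ be a twin of $(t,v+s)$. By (P1), $z$ is the hub of $b$, so $\pi(z)$ has colour $\gamma'$ and index $x$. Since $\lambda(z)=\lambda(v)$, the hub $v$ also has a tree neighbour $w$ of colour $\gamma'$.

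The pair $(t,w+s)$ is within distance $h-1+r\le\rho$, so it has a twin $(b',w')$. If $z'$ is the hub of $b'$, then $\pi(z')$ has colour $\gamma'$ and index $x$. By (P1) we have $w'=\pi(z')$, and hence $x_w=x$. Property (P2) now gives $(v,w)=(z,\pi(z))$. Therefore $t=b+s$ and $y_t=\lambda(b)$, where $b$ belongs to the shape of the placed tree.

**Step 5: the copies are complete.** Each placed tree defines a translate of its shape. By Step 3, different translates are more than $r-2(h-1)=1$ apart. By Steps 1, 2 and 4, every foreground pixel lies in one of them and carries its template label. The rule for adjacent pixels and the connectivity of the shape force each translate to be entirely foreground.

The components of the support are thus translates of members of the family. This proves Theorem 2(a). ∎

### Modelling several parts with one address

We prove Theorem 2(b). The previous construction spends one address on each region of diameter about $\rho$. We now let about $\log\rho$ such regions share an address. Their pair counts are added, and the following lemma shows that the sum still carries enough information to tell the possibilities apart. It is proved in Appendix B.

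**Lemma 3.** *Let $X_1,\dots,X_b,Y_1,\dots,Y_b$ be finite subsets of $\mathbb Z^2$ with $|X_i|=2^i$. There are functions $\eta_i\colon X_i\to\{\pm1\}$ such that the sum of convolutions $\sum_i\eta_i*\xi_i$ takes at least $2^{\sum_i|Y_i|/2352}$ different values as the $\xi_i$ range over all functions $Y_i\to\{\pm1\}$. All functions are extended by zero.*

For bounded $\rho$, part (b) follows from part (a). So let $\rho\ge640$, and put

$$
h=\lfloor\rho/40\rfloor,\qquad B=\lfloor(\log h)/4\rfloor\ge1 .
$$

At most $64^s$ connected sets of $s$ pixels contain a given pixel, since a walk around a spanning tree determines such a set. Hence, up to translation, there are $2^{O(\rho^2\log\rho)}$ shapes with at most $25Bh^2$ pixels. We express those that are in the family with private labels, and join the models at the end. From now on all shapes have more than $25Bh^2$ pixels.

**Cells and runs.** Cut the plane into squares of side $h$. Among the squares that meet a shape $S$, choose a maximal set of *centres* with disjoint $3\times3$ blocks. Every square that meets $S$ lies in the $5\times5$ block of a centre. Assign it to such a centre, preferring the one whose $3\times3$ block contains it.

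The pixels of $S$ in the squares assigned to one centre form a *cell*. A cell has at most $25h^2$ pixels. It has at least $h$ pixels, because $S$ is connected and leaves the $3\times3$ block. Choose a pixel of $S$ in each centre as the *hub* of its cell. All pixels of the cell are at distance less than $3h$ from it. Colour the hubs with $O(1)$ colours so that (P1) holds.

Join two hubs if their cells touch. This gives a connected graph with edges of length at most $6h$. The cube of a finite connected graph has a Hamiltonian path [16]. We can therefore order the cells of $S$ so that consecutive hubs are within distance $18h$.

There are more than $B$ cells. Cut their sequence into *runs* of between $B$ and $2B-1$ cells. Number the runs of all shapes by $j=1,\dots,J$, consecutively within each shape. Then $J=O(N/B)$.

The *type* of a run consists of the following data, up to translation:

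- its cells in their order, with their hubs and colours;
- for each hub, the set $L^0$ of colours of the other hubs of the shape within distance $6h$;
- the position and colour of the hub that precedes the run and of the hub that follows it, or a record that there is none.

We consider only the types that occur. At most $2^{C_1s}$ of them have at most $s$ pixels, for an absolute constant $C_1$. To see this, take a cell $P$ and add the boundary pixels of the 25 squares around its centre. The result is connected, since every pixel of $P$ is joined within its square to the boundary of that square. It has at most $|P|+100h\le101|P|$ pixels. So this set and its subset $P$ are described by $O(|P|)$ bits. The remaining data take $O(\log h)$ bits per cell, which is also $O(|P|)$. In particular there are $2^{O(\rho^2\log\rho)}$ types in all.

**Signatures.** Let a type $\tau$ have cells $P_1,\dots,P_b$. Apart from its hub, divide $P_i$ into a set $X_i$ of $2^i$ *senders* and a set $Y_i$ of *receivers*. Since $2^i\le\sqrt h$ and $h\ge16$, we have $|Y_i|\ge|P_i|/2$. Mark one sender and one receiver in $P_1$.

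Put $\kappa=\lceil4704\,C_1\rceil$. Give each sender $t$ a sign $\eta_t$, and each receiver $t'$ a vector $\xi_{t'}\in\{\pm1\}^\kappa$. The *signature* of $\tau$ is the function

$$
\sigma_\tau(a)=\sum_{i=1}^b\ \sum_{\substack{t\in X_i,\ t'\in Y_i\\ t'-t=a}}\eta_t\,\xi_{t'}\ \in\mathbb Z^\kappa,\qquad |a|\le6h. \tag{5}
$$

Apply Lemma 3 to the sets $-X_i$ and $Y_i$, and choose the $\kappa$ coordinates of $\xi$ independently. A type with $s$ pixels then has at least $2^{\kappa s/4704}\ge2^{C_1s}$ possible signatures. Going through the types in order of increasing size, we can choose the signs so that *different types have different signatures*.

**Labels and rules.** Put $\ell=\lceil\sqrt J\,\rceil$. The $i$-th hub of a run of type $\tau$ gets the label $(\tau,i)$. Every other pixel of run $j$ gets a *tag* and a *residue*. The residue is $j\bmod\ell$ for senders and $j\bmod(\ell+1)$ for receivers. The tag states:

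- whether the pixel is a sender or a receiver, whether it is marked, and its sign or sign vector;
- its *colour*, which is the colour of its hub;
- the colour $\gamma^+$ of the next hub in the order, if there is one, and a bit $\delta$ that equals one if that hub begins a new run.

The tags are determined by the type, and there are $O(1)$ of them. We admit all combinations of a tag and a residue. The number of labels is $O(\ell)+2^{O(\rho^2\log\rho)}$, as required.

Each sender and receiver demands a hub of its colour within distance $3h$. We impose the following rules.

- **(R1)** Two hubs of equal colour are more than $\rho$ apart. If two hubs are within distance $6h$, the colour of each is in the set $L^0$ of the other.
- **(R2)** A hub $(\tau,i)$ prescribes the tags of the other pixels of its cell. It also prescribes the labels $(\tau,i\pm1)$ at the positions of the consecutive hubs of its run.
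- **(R3)** If the type of a last hub records a following hub, then the recorded position carries a first hub of the recorded colour, whose own record points back. The symmetric rule holds for first hubs.
- **(R4)** A sender or receiver within distance $3h$ of a hub of its colour lies in the cell prescribed by that hub.
- **(R5)** Consider two senders, or two receivers, within distance $\rho$. If they have equal colours, they have equal residues. If the second has the colour $\gamma^+$ of the first, its residue is that of the first plus the bit $\delta$ of the first.

All these are rules on pairs within distance $\rho$. The labelled shapes satisfy them, by (P1). Let $G$ be the energy given by Lemma 1.

Let $t$ be a foreground pixel of a labelling $y$, with no defect within distance $R=(B+3)\rho$. By the demand, (R1) and (R4), it lies in the cell of a unique hub of its colour. By (R2), this cell extends to a complete run of some type $\tau$. The run has diameter at most $B\rho$.

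Pixels in equal or consecutive cells are within distance $24h\le\rho$. So, by (R5), all senders of the run have one residue and all receivers have one residue. Together these residues determine an *address* $j$ modulo $\ell(\ell+1)$. We call a run found in this way *intact*. Distinct intact runs are disjoint, because a pixel determines its hub and a hub determines its run.

**The energy.** For $1\le j\le J$, let $\sigma^j$ be the signature of the type of run $j$. For each remaining address, let $\sigma^j$ be any function that is not the signature of a type. Define

$$
W(y)=\sum_{\text{hubs }(\tau,1)}\|\sigma_\tau\|^2+\sum_{(t,t')}\Bigl(-2\eta_t\bigl\langle\xi_{t'},\sigma^j(t'-t)\bigr\rangle+\mathbf 1\{t,t'\text{ marked}\}\,\|\sigma^j\|^2\Bigr).
$$

The norm is Euclidean. The second sum runs over the pairs of a sender $t$ and a receiver $t'$ of equal colour within distance $6h$, and $j$ is read from their two residues. Thus $W$ has the form (1).

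If one pixel of such a pair lies in an intact run, then both lie in the same cell. Indeed, their hubs have equal colour and are within distance $12h$, so they coincide by (R1). By (5), the terms of $W$ that involve an intact run of type $\tau$ and address $j$ therefore add up to

$$
\|\sigma_\tau-\sigma^j\|^2. \tag{6}
$$

All other terms involve only pixels within distance $R$ of a defect. Their sum is at least $-M_1$ times the number of defects, where $M_1$ does not depend on $y$. Put

$$
E=(M_1+1)\,G+W.
$$

Then $E\ge0$. Equality holds exactly when there are no defects and (6) vanishes for every run. In particular the labelled shapes have energy zero.

Conversely, let $E(y)=0$. Since signatures are distinct, every run of $y$ has an address $j\in\{1,\dots,J\}$ and has the type of run $j$. If run $j$ has a successor or a predecessor in its shape, then (R3) places a run at the recorded position. By (R5), that run has address $j+1$ or $j-1$ respectively, and so it has the correct type. Hence every run of $y$ extends to a complete copy of a labelled shape.

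Two copies that share a pixel share a run and its address, so they coincide. If two copies contain adjacent pixels, the hubs of these pixels are within distance $6h$. By the second sentence of (R1), the first copy has a hub of the colour of the second hub within distance $6h$ of the first hub. By the first sentence of (R1), this is the second hub itself, so again the copies coincide. This proves Theorem 2(b). ∎

## 5 Conclusions

One label per part is far from the limit of second order GRFs. From range two on, the square root of the number of parts is enough, for single shapes and for families of shapes. In the worst case this is optimal up to a constant for 15-valued models. For unrestricted potentials and sufficiently large shapes, the optimum is smaller by a factor of order $\sqrt{\log\rho}$.

For unrestricted potentials, a gap of at most this factor remains when $\rho<d<2^{C\rho^2\log\rho}$. Closing it would require either a stronger lower bound or a way to evaluate (6) without exponentially many hub labels. Our constants are large, and the constructions concern representation only. We do not know whether comparably small models can be learned from silhouettes or sampled efficiently.

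## References

1. Flach, B., Schlesinger, D.: Modelling distributed shape priors by Gibbs random fields of second order. arXiv:1107.2807 (2011)
2. Tindemans, S.H., Mulder, B.M.: Designing colloidal ground state patterns using short-range isotropic interactions. arXiv:0912.4485 (2009)
3. Cohn, H., Kumar, A.: Algorithmic design of self-assembling structures. arXiv:0906.3550 (2009)
4. Hagan, M.F., Grason, G.M.: Equilibrium mechanisms of self-limiting assembly. arXiv:2007.01927 (2020)
5. Bohlin, J., Turberfield, A.J., Louis, A.A., Šulc, P.: Designing the self-assembly of arbitrary shapes using minimal complexity building blocks. arXiv:2207.06954 (2022)
6. Agrawal, P., Bohlin, J., Louis, A.A.: How symmetry and complexity shape three-dimensional programmable self-assembly. arXiv:2611.05301 (2026)
7. Murugan, A., Zeravcic, Z., Brenner, M.P., Leibler, S.: Multifarious assembly mixtures: systems allowing retrieval of diverse stored structures. arXiv:1408.6893 (2014)
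8. Soloveichik, D., Winfree, E.: Complexity of self-assembled shapes. SIAM J. Comput. 36 (2007)
9. Aggarwal, G., Goldwasser, M.H., Kao, M.-Y., Schweller, R.T.: Complexities for generalized models of self-assembly. In: SODA (2004)
10. Chalk, C., Luchsinger, A., Schweller, R., Wylie, T.: Self-assembly of any shape with constant tile types using high temperature. In: ESA (2018)
11. Lupanov, O.B.: On the synthesis of circuits from threshold elements. Problemy Kibernetiki 26 (1973)
12. Erdős, P., Rényi, A.: On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci. 8 (1963)
13. Shtarkov, Yu.M.: Universal sequential coding of single messages. Problems Inform. Transmission 23 (1987)
14. Friedman, J., Pippenger, N.: Expanding graphs contain all small trees. Combinatorica 7 (1987)
15. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195 (2008)
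16. Karaganis, J.J.: On the cube of a graph. Canad. Math. Bull. 11 (1968)

## Appendix A. Addresses for trees

We prove Lemma 2 from two known facts. For a set $U$ of vertices, $\partial U$ denotes the set of all their neighbours.

- If a non-empty graph satisfies $|\partial U|\ge(\Delta+1)|U|$ for all $U$ with $|U|\le2n-2$, then it contains every tree with $n$ vertices and degrees at most $\Delta$ [14].
- There is a constant $D$ such that, for every sufficiently large even $\ell$, some $D$-regular graph on $\ell$ vertices has all eigenvalues but the largest bounded by $D/10$ in absolute value [15].

Let $n=O(N)$ be the number of hubs. By joining leaves, extend their forest to one tree with degrees at most 24. Take a graph $\Gamma$ as in the second fact, with $\ell^2\ge200n$ and $\ell=O(\sqrt n)$. In the product $\Gamma\times\Gamma$, let two pairs be adjacent if they are adjacent in both coordinates.

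The normalised adjacency matrix $Z$ of the product again has all eigenvalues but the largest bounded by $1/10$ in absolute value. By the Cauchy–Schwarz inequality,

$$
|U|^2\le|\partial U|\,\|Z\mathbf 1_U\|^2\le|\partial U|\Bigl(\frac{|U|^2}{\ell^2}+\frac{|U|}{100}\Bigr).
$$

So $|\partial U|\ge50|U|$ whenever $|U|\le2n$. By the first fact, the tree has an embedding $v\mapsto(\alpha_v,\beta_v)$ into the product.

Divide the tree into its even and odd vertices. Put $x_v=\alpha_v$ for even $v$ and $x_v=\beta_v$ for odd $v$, using two disjoint copies of $\Gamma$. There are $2\ell$ indices.

Given the indices of the ends of an edge, each of the two missing coordinates has at most $D$ possible values. So at most $D^2$ oriented edges have the same pair of indices. Say that two distinct hubs *conflict* if they lie in one shape within distance $2\rho$, or if they are the first ends of two oriented edges with the same pair of indices. The conflict graph has bounded degree, so it has a proper colouring $\gamma'$ with $O(1)$ colours.

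This colouring satisfies (P1). It also satisfies (P2). Indeed, take two distinct oriented edges with the same indices. Either their first ends are distinct and conflict, or their first ends agree and their second ends are distinct hubs within distance $2r$.

Finally, colour the indices by a map $\chi$ that is injective on the set of end points of the walks of length two from any one vertex of $\Gamma$. A greedy colouring does this with $D^4+1$ colours. If $v'$ is at tree distance two from $v$, then $x_{v'}$ ends a walk of length two from $x_v$. It is therefore determined by $x_v$ and $\chi(x_{v'})$. The colours $\gamma_v=(\gamma'_v,\chi(x_v))$ have all three properties. ∎

## Appendix B. Sums of convolutions of signs

We prove Lemma 3. Fourier transforms are taken on the two-dimensional torus with its uniform probability measure. Put $L_i=2^i$.

For independent uniform signs on $X_i$ we have $\mathbb E|\hat\eta_i(\theta)|^4\le3L_i^2$ for every $\theta$. Fix signs with $\int|\hat\eta_i|^4\le3L_i^2$. Since $\int|\hat\eta_i|^2=L_i$, the Paley–Zygmund inequality shows that $|\hat\eta_i|^2\ge L_i/2$ on a set of measure at least $1/12$.

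Moreover $\sum_{j<i}L_j<L_i$. By Markov's inequality, $\sum_{j<i}|\hat\eta_j|^2>24L_i$ on a set of measure at most $1/24$. Hence the set

$$
\Omega_i=\Bigl\{\theta:\ |\hat\eta_i(\theta)|^2\ge L_i/2,\ \ \sum_{j<i}|\hat\eta_j(\theta)|^2\le24L_i\Bigr\}
$$

has measure $\mu_i\ge1/24$. It is symmetric under $\theta\mapsto-\theta$. So there is a real, square summable function $g_i$ with $\hat g_i=\mathbf 1_{\Omega_i}/\hat\eta_i$.

Now let all values $\xi_j(t)$, $t\in Y_j$, be independent uniform signs. Put $z_i=\sum_{j\le i}\eta_j*\xi_j$. For $t\in Y_i$ consider $V=(g_i*z_i)(t)$, which is a function of $z_i$. By independence and Parseval's identity,

$$
\mathbb E\bigl[V\xi_i(t)\bigr]=(g_i*\eta_i)(0)=\mu_i,
\qquad
\mathbb E V^2\le\sum_{j\le i}\int_{\Omega_i}\frac{|\hat\eta_j|^2}{|\hat\eta_i|^2}\le49\mu_i .
$$

Let $f=\mathbb E[\xi_i(t)\mid z_i]$. Then $\mathbb E[Vf]=\mu_i$, and the Cauchy–Schwarz inequality gives $\mathbb Ef^2\ge\mu_i/49\ge1/1176$. A random sign with mean $f$ has entropy at most $1-f^2/2$ bits. Therefore

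$$
H\bigl(\xi_i(t)\mid z_i\bigr)\le1-\tfrac1{2352}.
$$

Since $z_i$ is a function of $z_b$ and $\xi_{i+1},\dots,\xi_b$, the chain rule and subadditivity give

$$
H(\xi_1,\dots,\xi_b\mid z_b)\le\sum_iH(\xi_i\mid z_i)\le\Bigl(1-\tfrac1{2352}\Bigr)\sum_i|Y_i| .
$$

The signs have total entropy $\sum_i|Y_i|$, and they determine $z_b$. Hence $H(z_b)\ge\sum_i|Y_i|/2352$. The number of values of $z_b$ is at least $2^{H(z_b)}$. ∎
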